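\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{propn}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\Qbar}{\overline{\mathbb Q}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\Id}{\mathrm{Id}}

\title{Deciding Stability of Planar Switched Linear and\\
Homogeneous Systems with Rational Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that uniform asymptotic stability and uniform stability under arbitrary switching are decidable for planar switched linear systems given by finitely many rational matrices, in polynomial time when the number of subsystems is fixed. The known stability criteria compare the gain of a worst-case trajectory with one, which numerical evaluation cannot do when the two are equal. For rational Hurwitz matrices we show that equality forces every subsystem used by this trajectory to have distinct rational eigenvalues, that equality does occur, and that it can be recognized in polynomial time for any number of subsystems. Deciding stability for an unbounded number of subsystems is at least as hard as comparing products of integer powers with binary exponents. Under an arithmetic condition on Hurwitz Jacobians, we deduce a version of Lyapunov's indirect method with no inconclusive case. Using a recent algorithm for $1$-periods, we also show that uniform asymptotic stability is decidable for compact semialgebraic families of planar homogeneous vector fields of a common degree $\beta\ge1$ that are uniformly Lipschitz on the unit circle.
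\end{abstract}

\section{Introduction}\label{sec:intro}

The equations governing a plant may change abruptly when a gear is engaged, a link fails, or a supervisor exchanges one controller for another. Such a plant is modelled by a switched system \cite{Lib}
\begin{equation}\label{eq:sys}
\dot x(t)=f_{\sigma(t)}(x(t)).
\end{equation}
The vector fields $f_p$, $p\in\cP$, are its subsystems. The switching signal $\sigma:[0,\infty)\to\cP$ is piecewise constant and right-continuous, with finitely many jumps in every bounded interval. When $\sigma$ is unknown, one asks for stability uniformly over all signals. We work in $\RR^2$, and mainly with the linear case
\begin{equation}\label{eq:lin}
\dot x(t)=A_{\sigma(t)}x(t),\qquad \cP=\{1,\dots,m\}.
\end{equation}

Necessary and sufficient stability conditions in the plane go back to Filippov \cite{Fil}. Further criteria were given in \cite{PR,HM,YXL}. Two matrices are treated in closed form in \cite{Bos,BBM}, their Lyapunov exponent is studied in \cite{AM}, and arbitrary compact sets of matrices are treated by Protasov and Musaeva \cite{PM}. Our starting point is the theorem of Shevchenko and Liu \cite[Theorem 3.5]{SL}. It characterizes uniform asymptotic stability of \eqref{eq:lin}, for any number of Hurwitz matrices, by a sign condition on certain quadratic forms and by two inequalities $\prod w<1$. Each product is the gain, over one revolution, of a worst-case trajectory.

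A criterion of this kind is not yet a decision procedure. The gains are built from exponentials, logarithms and arctangents. Computing them more and more accurately never settles the case in which a gain equals one, and otherwise gives no advance bound on the accuracy required. The distinction is a real one in higher dimensions. When the dimension varies, uniform asymptotic stability is NP-hard \cite{GO}. Shevchenko, Liu and Liu \cite{SLL} recently proved that uniform stability is undecidable for three rational matrices in dimension $94$, and they leave open the least dimension in which this happens. In the plane, Korda \cite{Kor} reports decidability for a single homogeneous polynomial vector field. We know of no such result for planar systems under arbitrary switching, even for general pairs of matrices.

Our main result, Theorem \ref{thm:main}, strengthens the planar criterion to an exact algorithm. For $m$ rational matrices with $L$-bit entries, it decides uniform asymptotic stability, uniform stability and the sign of the Lyapunov exponent in time $2^{O(m^2)}L^{O(m)}$. In particular, the least dimension asked for in \cite{SLL} is at least three. The theorem also identifies an obstacle to polynomial dependence on $m$. Planar stability is at least as hard as deciding whether $c_1^{n_1}\cdots c_k^{n_k}>1$, a problem for which no unconditional polynomial-time algorithm is known \cite{ESY}.

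The case of equality turns out to be rigid. By Theorem \ref{thm:rigid}, if the matrices are rational and Hurwitz and a gain equals one, then every subsystem used by the corresponding worst-case trajectory has two distinct rational eigenvalues. This case occurs (Example \ref{ex:four}), and it can be recognized in time polynomial in both $m$ and $L$. Rigidity yields a transcendence result for Lyapunov exponents. Under an arithmetic condition on the Jacobians, it also removes the inconclusive case from the indirect method of \cite[Theorem 4.2]{SL}. Finally, Theorem \ref{thm:hom} decides uniform asymptotic stability for the semialgebraic homogeneous systems that satisfy the assumptions of Section \ref{sec:standing}.

The analytic criterion that we use (Proposition \ref{prop:crit}) is essentially Filippov's, and we claim no novelty for it. The arithmetic inputs are theorems of Baker \cite{Bak75,Bak77} and Ge \cite{Ge} and, for Theorem \ref{thm:hom}(2) only, the preprint \cite{SOW}. Baker's theory is a standard tool for decision problems about linear dynamics; see for instance \cite{BDJB}. The pattern of an easy equality test and an inequality test that is polynomial for a fixed number of terms appears, for products of integer powers, in \cite{ESY}.

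Section \ref{sec:prelim} recalls the criterion and the number theory. Section \ref{sec:hurwitz} treats Hurwitz subsystems, and Section \ref{sec:general} proves the main theorem without that assumption. Section \ref{sec:conseq} concerns bifurcations, nonlinear systems and homogeneous systems, and Section \ref{sec:concl} concludes. The longer proofs are collected in Appendices \ref{app:A}--\ref{app:C}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Standing assumptions and the worst-case criterion}\label{sec:standing}

We call \eqref{eq:sys} \emph{homogeneous} if the following hold. The set $\cP$ is a nonempty compact metric space and $(p,x)\mapsto f_p(x)$ is continuous. For some $\beta\ge1$ we have $f_p(cx)=c^\beta f_p(x)$ for all $p$, $x$ and $c>0$. The $f_p$ have a common Lipschitz constant on the unit circle. System \eqref{eq:lin} is homogeneous.

A system is \emph{uniformly asymptotically stable} (UAS) if there is a function $\kappa$ of class $\mathcal{KL}$ such that $|x(t)|\le\kappa(|x(0)|,t)$ for all signals and all solutions. It is \emph{locally UAS} if this holds for small $|x(0)|$. Solutions of a convex combination of the $f_p$ are limits, on compact time intervals, of solutions with fast periodic switching, so they obey the same bound. We refer to this fact as \emph{averaging}.

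Let $\Phi_\sigma(t)$ be the transition matrix of \eqref{eq:lin}. The system is \emph{uniformly stable} if $\sup_{\sigma,t}\|\Phi_\sigma(t)\|<\infty$. Its Lyapunov exponent is
\[
\lambda=\limsup_{t\to\infty}\ t^{-1}\log\sup_\sigma\|\Phi_\sigma(t)\|.
\]
The system is UAS exactly when $\lambda<0$ \cite[Lemma 2.1]{SLL}. Subtracting $c\,\Id$ from every matrix subtracts $c$ from $\lambda$.

For a homogeneous system put $e_\theta=(\cos\theta,\sin\theta)$ and
\[
a_p(\theta)=e_\theta\cdot f_p(e_\theta),\qquad b_p(\theta)=\det(e_\theta\,|\,f_p(e_\theta)).
\]
In polar coordinates, $\dot r=r^\beta a_p$ and $\dot\theta=r^{\beta-1}b_p$. The largest growth of $\log r$ per unit angle, counterclockwise or clockwise, is therefore
\[
g^\pm(\theta)=\sup\{a_p(\theta)/|b_p(\theta)| : \pm b_p(\theta)>0\},\qquad \sup\emptyset=-\infty .
\]
If $g^\pm$ takes the value $-\infty$, set $I^\pm=-\infty$. Otherwise $g^\pm$ is bounded below, by lower semicontinuity, and we set
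\[
I^\pm=\int_0^{2\pi}g^\pm(\theta)\,d\theta\in(-\infty,+\infty].
\]
Reflection in a coordinate axis exchanges $I^+$ and $I^-$, so every statement about $I^+$ has a counterpart for $I^-$. Let $J$ be the rotation by $\pi/2$. Viewing $g^+$ as a function of a nonzero vector, we have, when $I^+>-\infty$,
\begin{equation}\label{eq:chart}
I^+=\sum_{i=0}^3\int_0^1 g^+\bigl(J^i(1-s,s)\bigr)\,\frac{ds}{(1-s)^2+s^2}.
\end{equation}

We shall use two conditions that exclude radial motion.
\begin{itemize}
\item[(R)] No convex combination of the $f_p$ sends a vector $x\ne0$ to $\mu x$ with $\mu\ge0$.
\item[(R$_0$)] No convex combination of the $f_p$ sends a vector $x\ne0$ to $\mu x$ with $\mu>0$.
\end{itemize}
A continuous $2\pi$-periodic function $\psi$ is \emph{admissible} if $a_p-\psi b_p<0$ everywhere, for all $p$.

\begin{propn}\label{prop:crit}
For a homogeneous system the following hold.
\begin{enumerate}
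\item Condition {\rm(R)} holds if and only if there is an admissible function. In that case $I^\pm<\pm\int_0^{2\pi}\psi$ for every admissible $\psi$, and $g^\pm$ is finite and continuous whenever $I^\pm>-\infty$.
\item The system is UAS if and only if {\rm(R)} holds, $I^+<0$ and $I^-<0$.
\end{enumerate}
\end{propn}

A proof is included in Appendix \ref{app:A}. In the language of \cite[Theorem 3.5]{SL}, (R) plays the role of the first condition, and $\exp I^\pm$ are the two products of weights in the second.

\subsection{Sectors and quadratic forms}\label{sec:sectors}

For \eqref{eq:lin} define the quadratic forms
\[
Q_p(x)=\det(x\,|\,A_px),\qquad \Delta_{pq}(x)=\det(A_px\,|\,A_qx).
\]
On the unit circle, $Q_p=b_p$ and $\Delta_{pq}=a_pb_q-a_qb_p$. Thus, where $b_p,b_q>0$, the difference $a_p/b_p-a_q/b_q$ has the sign of $\Delta_{pq}$.

Cut the plane along the axes and along the zero lines of those forms that do not vanish identically. This gives $O(m^2)$ open \emph{sectors}, on each of which all the forms have constant sign. If $I^+>-\infty$, then on each sector some index $p$ satisfies $b_p>0$ and $g^+=a_p/b_p$ throughout. We call such an index \emph{active} on the sector, and we \emph{label} the sector by its least active index.

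When the entries are rational, $L\ge2$ denotes a bound for the bit lengths of their numerators and denominators. Running times count bit operations.

\begin{lemma}\label{lem:sectors}
For rational matrices one can, in time polynomial in $m$ and $L$, list the sectors, test {\rm(R)}, {\rm(R$_0$)} and $I^+=-\infty$, and find the labels. If {\rm(R$_0$)} holds and $I^+>-\infty$, then merging adjacent sectors with equal labels leaves at most $2m-1$ pieces in each quadrant.
\end{lemma}

\begin{proof}
Fix a direction, and intersect the convex hull of the points $(a_p,b_p)$ with the line $b=0$. The endpoints of the intersection are among the points $(a_p,0)$ with $b_p=0$ and the points $(-\Delta_{pq}/(b_p-b_q),0)$ with $b_p>0>b_q$. Hence (R) says that, in every direction,
\begin{equation}\label{eq:R}
b_p=0\ \Rightarrow\ a_p<0,\qquad\quad b_p>0>b_q\ \Rightarrow\ \Delta_{pq}>0 .
\end{equation}
Condition (R$_0$) is the same with non-strict conclusions. Unless $A_p$ is scalar, $b_p$ vanishes only on cutting rays. All the tests can therefore be made on the cutting rays and on one rational vector from each sector. They involve algebraic numbers of degree at most two and size $O(L)$, so they take polynomial time.

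Assume (R$_0$). Where $p$ is active we have $\Delta_{pq}\ge0$ for all $q$, by maximality if $b_q>0$ and by the non-strict form of \eqref{eq:R} otherwise. Suppose that the labels in one quadrant contain an alternating subsequence of length four on two indices $p<q$. If $\Delta_{pq}\not\equiv0$, then $\Delta_{pq}$ changes sign three times in the quadrant. If $\Delta_{pq}\equiv0$, then $Q_p<0$ on the sectors labelled $q$, since otherwise $p$ would be active there. In that case $Q_p$ changes sign three times. Both are impossible for a quadratic form. A sequence on $m$ symbols with no equal neighbours and no such alternation has length at most $2m-1$ \cite{DS}.
\end{proof}

\subsection{Results from number theory}

Let $\cL$ be the $\QQ$-vector space of complex numbers $\ell$ such that $e^\ell$ is algebraic. The height of an algebraic number is the largest absolute value of a coefficient of its minimal polynomial over $\ZZ$.

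\begin{itemize}
\item[(B1)] \cite[Theorem 2.1]{Bak75} If $\ell_1,\dots,\ell_N\in\cL$ are linearly independent over $\QQ$, then $1,\ell_1,\dots,\ell_N$ are linearly independent over $\Qbar$.
\item[(B2)] \cite[Theorem 1]{Bak77} Let $N\ge2$. Let $\alpha_1,\dots,\alpha_N\ne0$ have heights at most $H\ge4$, let $\gamma_0,\dots,\gamma_N$ have heights at most $B\ge4$, and suppose that all of them lie in a number field of degree $d$. If $\Lambda=\gamma_0+\sum\gamma_i\log\alpha_i\ne0$, with principal logarithms, then
\[
\log|\Lambda|>-(16Nd)^{200N}\,\Omega\,(\log\Omega)\log(B\Omega),\qquad\Omega=(\log H)^N .
\]
\item[(G)] \cite{Ge} Given a number field $K$, nonzero $\xi_1,\dots,\xi_N\in K$ and integers $n_1,\dots,n_N$ in binary, one can decide in polynomial time whether $\prod\xi_i^{n_i}=1$.
\end{itemize}

\section{Stability analysis}

\subsection{Analysis for Hurwitz subsystems}\label{sec:hurwitz}

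In this subsection all the $A_p$ are Hurwitz. Suppose that $I^+>-\infty$. Let $v_0,\dots,v_k=-v_0$ be vectors, in counterclockwise order, that divide a half-plane into open cones of angle less than $\pi$. We require that a single index $p_j$ attain $g^+$ throughout the $j$th cone. The sectors of Section \ref{sec:sectors} provide such a division, and the $v_j$ can be taken algebraic if the matrices are. Write
\[
\tau_j=\operatorname{tr}A_{p_j}<0,\qquad D_j=\tau_j^2-4\det A_{p_j}.
\]
The next lemma extends the formula of \cite{BBM} from two matrices to any number.

\begin{lemma}\label{lem:formula}
The form $Q_{p_j}$ is positive on the closed $j$th cone minus the origin. If $T_j>0$ is the time that subsystem $p_j$ takes to cross this cone, then
\begin{equation}\label{eq:formula}
I^+=\sum_{j=1}^k\tau_jT_j+\sum_{j=1}^k\log\frac{Q_{p_j}(v_{j-1})}{Q_{p_j}(v_j)} .
\end{equation}
If the matrices and the $v_j$ are algebraic, then $T_j$ is algebraic when $D_j=0$, and $\sqrt{D_j}\,T_j\in\cL$ when $D_j\ne0$.
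\end{lemma}

\begin{proof}
Fix $j$ and abbreviate $A,Q,\tau,D,T$. A nonzero vector at which $Q$ vanishes is an eigenvector of $A$, so $a_{p_j}<0$ there. If such a vector lay on the boundary of the cone, $g^+$ would be unbounded below. This proves the first claim.

Write $e^{TA}v_{j-1}=c_jv_j$ with $c_j>0$. Since $e^{TA}$ commutes with $A$ and has determinant $e^{\tau T}$,
\[
c_j^2\,Q(v_j)=e^{\tau T}Q(v_{j-1}).
\]
The function $g^+$ is $\pi$-periodic and $|v_k|=|v_0|$, so $I^+=2\sum_j\log c_j$. This gives \eqref{eq:formula}.

If $D=0$, then $e^{TA}=e^{\tau T/2}(\Id+TN)$ with $N=A-\frac\tau2\Id$. Hence $\det(v_{j-1}|v_j)+T\det(Nv_{j-1}|v_j)=0$. The first determinant is nonzero, so $T$ is algebraic. If $D\ne0$, let $l_\pm$ be algebraic linear forms with $l_\pm A=\frac12(\tau\pm\sqrt D)\,l_\pm$. They do not vanish at real vectors with $Q\ne0$, and
\begin{equation}\label{eq:time}
e^{\sqrt D\,T}=\frac{l_+(v_j)\,l_-(v_{j-1})}{l_-(v_j)\,l_+(v_{j-1})}.
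\end{equation}
The right-hand side is algebraic.
\end{proof}

All the terms $\tau_jT_j$ in \eqref{eq:formula} are negative. Baker's theorem forbids cancellation between terms of different arithmetic types, and the common sign forbids cancellation within a type. This is the idea behind the following result.

\begin{theorem}\label{thm:rigid}
Let $A_1,\dots,A_m$ be Hurwitz matrices with real algebraic entries.
\begin{enumerate}
\item If $I^+=0$, then at least two indices are active, and the matrix of every active index has two distinct real eigenvalues. If all entries are rational, these eigenvalues are rational.
\item For rational entries, whether $I^+=0$ can be decided in time polynomial in $m$ and $L$.
\end{enumerate}
The same holds for $I^-$.
\end{theorem}

\begin{proof}
We prove (1) here and (2) in Appendix \ref{app:B}. Choose any active index on each sector of the upper half-plane. The second sum in \eqref{eq:formula} is a real element $\ell_0$ of $\cL$. Split the first sum as $\Sigma_0+\Sigma_-+\Sigma_+$ according to the sign of $D_j$. By Lemma \ref{lem:formula}:
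\begin{itemize}
\item $\Sigma_0$ is algebraic;
\item $\Sigma_-$ is a $\Qbar$-linear combination of purely imaginary elements of $\cL$;
\item $\ell_0+\Sigma_+$ is a $\Qbar$-linear combination of real elements of $\cL$.
\end{itemize}
Choose $\QQ$-bases for the spans of the imaginary and of the real elements involved. Their union is linearly independent over $\QQ$. By (B1), $I^+=0$ forces each of the three quantities to vanish. As $\tau_jT_j<0$, the sums $\Sigma_0$ and $\Sigma_-$ are empty. So all $D_j$ are positive. The form $Q_p$ of a matrix with a real eigenvector has a nontrivial zero, so by Lemma \ref{lem:formula} no single index is active on every sector.

Now let the entries be rational, and write $D_j=r_j^2d_j$ with $r_j\in\QQ_{>0}$ and $d_j$ a squarefree positive integer. Then
\[
\tau_jT_j=\sqrt{d_j}\cdot\frac{\tau_j}{r_jd_j}\bigl(\sqrt{D_j}\,T_j\bigr)\in\sqrt{d_j}\,\cL .
\]
Collecting terms gives $0=\sum_d\sqrt d\,\ell_d$ with $\ell_d\in\cL$, where $\ell_0$ is absorbed in $\ell_1$. Expand the $\ell_d$ in a $\QQ$-basis of their span. By (B1) the coefficient of each basis element in the sum is zero. The numbers $\sqrt d$ are linearly independent over $\QQ$, so every $\ell_d$ vanishes. For $d\ne1$, however, $\sqrt d\,\ell_d=\sum_{d_j=d}\tau_jT_j$ is negative unless the sum is empty. Hence every $d_j$ equals $1$.
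\end{proof}

The case left by Theorem \ref{thm:rigid} occurs. The following example is also the basis of the lower bound in Theorem \ref{thm:main}.

\begin{example}\label{ex:four}
Let
\[
A_1=\begin{pmatrix}-4&0\\6&-1\end{pmatrix},\quad
A_2=\begin{pmatrix}-26&-3\\36&-2\end{pmatrix},\quad
A_3=JA_1J^{-1},\quad A_4=JA_2J^{-1}.
\]
The eigenvalues are $-1,-4$ for $A_1$ and $-8,-20$ for $A_2$. We claim that (R) holds and $I^+=0$. Direct computation gives
\begin{align*}
Q_1&=3x_1(2x_1+x_2), & Q_2&=3(2x_1+x_2)(6x_1+x_2),\\
Q_3&=3x_2(2x_2-x_1), & Q_4&=3(2x_2-x_1)(6x_2-x_1),\\
\Delta_{13}&=6x_1^2+51x_1x_2-6x_2^2, & \Delta_{14}&=x_2(318x_1-36x_2),\\
\Delta_{23}&=x_1(36x_1+318x_2), & \Delta_{24}&=-6x_1^2+1959x_1x_2+6x_2^2,
\end{align*}
and $\Delta_{12}=12x_1^2-3x_2^2$. By symmetry it suffices to consider $x\ne0$ in the closed first quadrant. Put $p=1$ if $x_2\le2x_1$, and $p=2$ otherwise. Then $Q_p(x)>0$ and $\Delta_{pq}(x)\ge0$ for all $q$, so $p$ attains $g^+$. Moreover $Q_q(x)>0$ whenever $\Delta_{pq}(x)=0$.

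Suppose that a convex combination satisfies $\sum t_qA_qx=\mu x$ with $\mu\ge0$. Then $\sum t_q\Delta_{pq}(x)=-\mu Q_p(x)\le0$, so $t_q>0$ implies $\Delta_{pq}(x)=0$ and hence $Q_q(x)>0$. This contradicts $\sum t_qQ_q(x)=0$, and (R) follows.

Take $v_0=(1,0)$, $v_1=(1,2)$, $v_2=(0,1)$, $v_3=Jv_1$ and $v_4=-v_0$. In \eqref{eq:time} we may use $l_+=2x_1+x_2$ for both $A_1$ and $A_2$, with $l_-=x_1$ and $l_-=6x_1+x_2$ respectively. This gives $T_1=\frac13\log2$ and $T_2=\frac1{12}\log2$. Therefore
\[
I^+=2\Bigl(-\frac53\log2-\frac{28}{12}\log2+\log\frac6{12}+\log\frac{96}3\Bigr)=0 .
\]
\end{example}

\subsection{Analysis for arbitrary subsystems}\label{sec:general}

Uniform stability does not require Hurwitz subsystems, so we now allow arbitrary matrices. Two more ingredients are needed. Both are proved in Appendix \ref{app:C}.

\begin{propn}\label{prop:marginal}
For \eqref{eq:lin}, we have $\lambda\le0$ if and only if {\rm(R$_0$)} holds, $I^+\le0$ and $I^-\le0$. The system is uniformly stable if and only if $\lambda\le0$ and no $A_p$ is a nonzero nilpotent matrix.
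\end{propn}

\begin{lemma}\label{lem:sign}
Fix $n$. For $1\le j\le k$, let $\varphi_j$ be a quotient of integer polynomials of degree at most $n$, with no pole on $[s_j,s_j']$, where $s_j,s_j'$ are real algebraic numbers of degree at most $n$. Suppose that the coefficients of these polynomials, and of the minimal polynomials of the endpoints, have at most $L$ bits. Then the sign (negative, zero or positive) of
\[
\Lambda=\sum_{j=1}^k\int_{s_j}^{s_j'}\varphi_j(s)\,ds
\]
can be computed in time $2^{O(k^2)}L^{O(k)}$.
\end{lemma}

\begin{theorem}\label{thm:main}
Consider planar systems \eqref{eq:lin} with $m$ rational matrices whose entries have at most $L$ bits.
\begin{enumerate}
\item There is an algorithm that decides uniform asymptotic stability, decides uniform stability and computes the sign of $\lambda$, in time $2^{O(m^2)}L^{O(m)}$. In particular, for each fixed $m$ these problems are solvable in polynomial time.
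\item If the matrices are Hurwitz and satisfy {\rm(R)}, then whether $\lambda=0$ can be decided in time polynomial in $m$ and $L$.
\item Given positive rationals $c_1,\dots,c_k$ and integers $n_1,\dots,n_k$ in binary, one can construct in polynomial time a finite family of rational Hurwitz matrices satisfying {\rm(R)} that is UAS if and only if $\prod c_i^{n_i}>1$, and uniformly stable if and only if $\prod c_i^{n_i}\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Run the tests of Lemma \ref{lem:sectors}. If (R$_0$) fails, then $\lambda>0$ and the system is not stable in either sense. Assume that (R$_0$) holds. By Propositions \ref{prop:crit} and \ref{prop:marginal} it remains to find the signs of $I^\pm$.

Suppose that $I^+>-\infty$. Lemma \ref{lem:sectors} and \eqref{eq:chart} express $I^+$ as a sum of at most $4(2m-1)$ integrals. On a piece labelled $p$ the integrand is
\[
\frac{x\cdot A_px}{Q_p(x)\,((1-s)^2+s^2)},\qquad x=J^i(1-s,s),
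\]
and the endpoints have degree at most two. All these data have $O(L)$ bits. Reduce each integrand to lowest terms. If one of them has a pole on its closed interval, then $I^+=+\infty$, because $g^+$ is bounded below. Otherwise Lemma \ref{lem:sign} applies with $n=4$. The same procedure handles $I^-$.

(2) Under (R), the two propositions show that $\lambda=0$ exactly when $\max(I^+,I^-)=0$. Proposition \ref{prop:crit}(1) gives $I^++I^-<0$. So $\lambda=0$ exactly when $I^+=0$ or $I^-=0$, and Theorem \ref{thm:rigid}(2) applies.

(3) In Appendix \ref{app:hard} we perturb Example \ref{ex:four} to obtain, in polynomial time, rational Hurwitz matrices satisfying (R) with
\[
I^-<0,\qquad I^+=-4\varepsilon\sum n_i\log c_i
\]
for some $\varepsilon>0$. The claim then follows from the two propositions.
\end{proof}

Applying part (1) to the matrices $A_p-c\,\Id$ compares $\lambda$ exactly with any rational number $c$.

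\section{Consequences of Theorems \ref{thm:rigid} and \ref{thm:main}}\label{sec:conseq}

\subsection{Bifurcation values and Lyapunov exponents}

A family of Hurwitz systems can lose stability through the failure of (R), or because a worst-case trajectory closes up \cite[Section 4.1]{SL}. Theorem \ref{thm:rigid} often excludes the second mechanism at algebraic parameter values.

\begin{corollary}\label{cor:trans}
Let $A_1,\dots,A_m$ have real algebraic entries, and suppose that at most one of them has two distinct real eigenvalues. Let $\lambda_0$ be the largest real part of an eigenvalue of a matrix in their convex hull. Then either $\lambda=\lambda_0$ or $\lambda$ is transcendental.
\end{corollary}

\begin{proof}
Averaging gives $\lambda\ge\lambda_0$. If $\lambda>\lambda_0$, the matrices $A_p-\lambda\,\Id$ are Hurwitz, satisfy (R) and have Lyapunov exponent zero. By Propositions \ref{prop:crit} and \ref{prop:marginal}, one of their integrals $I^\pm$ vanishes. By Theorem \ref{thm:rigid} their entries cannot all be algebraic.
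\end{proof}

\begin{example}
In \cite[Example 4.2]{SL} the subsystems are $\bigl(\begin{smallmatrix}-1&-1\\c&-1\end{smallmatrix}\bigr)$, with $c>0$, and its conjugate by a rotation through an angle $\phi$. The bifurcation curve $I^+=0$ is computed there numerically. Both matrices have nonreal eigenvalues. By Theorem \ref{thm:rigid}, the curve contains no point at which $c$ and $\cos\phi$ are both algebraic.
\end{example}

\subsection{An application to nonlinear switched systems}

The linearization test of \cite[Theorem 4.2]{SL} gives no answer when a stability condition fails with equality. If $I^\pm\ne0$ is known in advance, the remaining borderline case can be settled by looking for equilibria of convex combinations. For a geometric study of pairs of nonlinear planar fields, see \cite{BCS}.

\begin{theorem}\label{thm:nonlin}
Let $f_1,\dots,f_m$ be planar $C^1$ vector fields with $f_p(0)=0$ and Hurwitz Jacobians $A_p=Df_p(0)$. Assume one of the following:
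\begin{itemize}
\item the $A_p$ are rational, and at most one has two distinct rational eigenvalues;
\item the $A_p$ are real algebraic, and at most one has two distinct real eigenvalues.
\end{itemize}
Let $I^\pm$ be the integrals of the linearized system. Then \eqref{eq:sys} is locally UAS if and only if $I^+<0$, $I^-<0$, and
\begin{equation}\label{eq:N}
0\notin\operatorname{conv}\{f_1(x),\dots,f_m(x)\}\quad\text{for all sufficiently small }x\ne0 .
\end{equation}
For polynomial fields with rational coefficients that satisfy these assumptions, local UAS is decidable.
\end{theorem}

\begin{proof}
Theorem \ref{thm:rigid} gives $I^\pm\ne0$. With $z=\log r$, write the $p$th subsystem as $\dot z=a_p(z,\theta)$, $\dot\theta=b_p(z,\theta)$. These functions are $C^1$, and they converge uniformly to those of the linearization as $z\to-\infty$. Define $g^\pm(z,\theta)$ from them as in Section \ref{sec:standing}.

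\emph{Necessity.} Condition \eqref{eq:N} is necessary by averaging. Suppose that $I^+>0$, and use in each sector an index that is active for the linearization. By Lemma \ref{lem:formula} and uniform convergence, a solution that remains in a sufficiently small disc keeps turning, and $z$ increases by at least $I^+/2$ in each turn. So the solution leaves the disc, however close to the origin it starts. The case $I^->0$ is symmetric.

\emph{Sufficiency.} The $A_p$ are Hurwitz. Hence there is $z_*$ such that, for $z\le z_*$, the points $(a_p,b_p)$ stay in a compact set disjoint from $[0,\infty)\times\{0\}$. Thus $g^\pm<N$ for some $N>0$. The functions
\[
h^\pm=\max(g^\pm,-N)
\]
are locally Lipschitz and converge uniformly as $z\to-\infty$, because indices with small $|b_p|$ do not contribute to them.

For large $N$ the limits of $h^\pm$ have negative integrals. This is clear if $I^\pm$ is finite. If $I^\pm=-\infty$, choose $\theta_0$ at which $g^\pm=-\infty$ for the linearization. Then $g^\pm(\theta)\le-c/|\theta-\theta_0|$ nearby, for some $c>0$, and the claim again follows. Fix such an $N$. Decrease $z_*$ so that \eqref{eq:N} holds for $z\le z_*$ and so that
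\begin{equation}\label{eq:hneg}
\int_{\theta_0}^{\theta_0+2\pi}h^\pm(\zeta(\theta),\theta)\,d\theta<0
\quad\text{for all $\theta_0$ and all continuous }\zeta\le z_* .
\end{equation}

Suppose that $h^++h^-=0$ at some point with $z\le z_*$. As $h^\pm<N$, neither term equals $-N$. So there are indices with $b_p>0>b_q$ and $a_p/b_p+a_q/|b_q|=0$. Then $f_p/b_p+f_q/|b_q|=0$ at this point, contrary to \eqref{eq:N}. Together with \eqref{eq:hneg}, this shows that $h^+<-h^-$ for $z\le z_*$.

Given $(z_0,\theta_0)$ with $z_0\le z_*-2\pi N$ and $\mu\in[0,1]$, solve
\[
\zeta'=(1-\mu)\,h^+(\zeta,\theta)-\mu\,h^-(\zeta,\theta),\qquad\zeta(\theta_0)=z_0,
\]
on $[\theta_0,\theta_0+2\pi]$. We have $|\zeta-z_0|\le2\pi N$. By \eqref{eq:hneg}, $\zeta(\theta_0+2\pi)-z_0$ is negative for $\mu=0$ and positive for $\mu=1$. Some $\mu\in(0,1)$ therefore gives a closed $C^1$ curve $z=\zeta(\theta)$ through $(z_0,\theta_0)$.

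On this curve $h^+<\zeta'<-h^-$, so $a_p-\zeta'b_p<0$ for all $p$. Hence $W=z-\zeta(\theta)$ satisfies $\dot W\le-c<0$ on a collar $|W|<\delta$, for every subsystem. The region inside the curve is invariant, and no solution spends a total time greater than $2\delta/c$ in the collar.

There are arbitrarily small such curves, so the origin is uniformly stable. The closed annulus between two sufficiently small nested curves is covered by finitely many collars. Solutions starting inside the outer curve therefore pass inside the inner one within a uniformly bounded time. This proves local UAS.

\emph{Decidability.} The signs of $I^\pm$ are computed from \eqref{eq:chart} and Lemma \ref{lem:sign}; there are no poles by Lemma \ref{lem:formula}. Condition \eqref{eq:N} is a first-order sentence about the real field, so it is decidable \cite{BPR}.
\end{proof}

\begin{example}
The Jacobians $\bigl(\begin{smallmatrix}-1&3\\-1&-1\end{smallmatrix}\bigr)$ and $\bigl(\begin{smallmatrix}-1&-1\\3&-1\end{smallmatrix}\bigr)$ are used in \cite[Example 4.3]{SL} to show that linearization can be inconclusive. They have eigenvalues $-1\pm i\sqrt3$ and turn in opposite directions, so $I^\pm=-2\pi/\sqrt3$. For every pair of $C^1$ fields with these Jacobians, local UAS is therefore equivalent to \eqref{eq:N}.
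\end{example}

\subsection{Extension to homogeneous switched systems}

When $\beta>1$, all the matrices $Df_p(0)$ vanish. The test through these matrices stated in \cite[Corollary 4.5]{SL} therefore cannot distinguish stable systems from unstable ones, and we apply Proposition \ref{prop:crit} to the fields themselves.

Call a homogeneous system \emph{semialgebraic} if $\cP\subset\RR^k$ and the graph of $(p,x)\mapsto f_p(x)$ are given by first-order formulas over the real field with rational coefficients. Examples are finite sets of real algebraic matrices, and balls of matrices in the spectral or Frobenius norm with rational centre and radius.

Now $g^\pm$ is only piecewise algebraic. A \emph{$1$-period} is an integral $\int_\Gamma\omega$, where $\omega$ is a rational differential on a smooth projective curve, both defined over $\Qbar$, and $\Gamma$ is a chain with algebraic boundary that avoids the poles of $\omega$. In place of (B2) we use the main theorem of Sert\"oz, Ouaknine and Worrell \cite[(1.0.11)]{SOW}, which builds on \cite{HW}.
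\begin{itemize}
\item[(P)] There is an algorithm that computes a basis of the $\Qbar$-linear relations among finitely many given $1$-periods. The curves are given by plane models, and the chains in any form that allows integrals over them to be approximated to arbitrary precision.
\end{itemize}

\begin{theorem}\label{thm:hom}
Consider planar systems that are homogeneous in the sense of Section \ref{sec:standing}.
\begin{enumerate}
\item For fixed $m$ and $\beta$, UAS of a system of $m$ homogeneous polynomial fields of degree $\beta$ with rational coefficients is decidable in polynomial time.
\item UAS of semialgebraic homogeneous systems is decidable.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Cut the plane along the axes and the zero lines of the nonzero forms among $x\cdot f_p$, $\det(x\,|\,f_p)$ and $\det(f_p\,|\,f_q)$. Their number and degrees are bounded. As in Lemma \ref{lem:sectors}, we can test \eqref{eq:R} and $I^\pm=-\infty$, and find active indices, in polynomial time. If (R) holds and $I^+>-\infty$, then $g^+$ is continuous, and on each sector it equals one of the functions $(x\cdot f_p)/\det(x\,|\,f_p)$. So \eqref{eq:chart} is a sum of boundedly many integrals of rational functions without poles on their intervals, and Lemma \ref{lem:sign} gives its sign. The same holds for $I^-$.

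(2) By Carath\'eodory's theorem, convex combinations of three fields suffice in (R). Hence (R) and $I^\pm=-\infty$ are first-order sentences and can be decided. Suppose that (R) holds and $I^+>-\infty$. By \eqref{eq:chart} and Proposition \ref{prop:crit}, $I^+=\int_0^1\varphi(s)\,ds$ for a continuous semialgebraic function $\varphi$ whose defining formula we can write down.

Cylindrical algebraic decomposition \cite{BPR} and factorization divide $[0,1]$, at real algebraic points, into intervals with the following property. Over each open interval, the graph of $\varphi$ is an explicitly specified branch of smooth points of an irreducible plane curve $P(s,y)=0$ over $\Qbar$. The closed arc lifts to a path with algebraic endpoints on the smooth projective model of this curve. The functions $s$ and $y$ are finite on the path, so $y\,ds$ has no pole there. Thus $I^+$ is a sum of explicitly represented $1$-periods, and (P) decides whether $I^+=0$.

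If $I^+\ne0$, compute upper and lower Darboux sums of $\varphi$ on finer and finer rational partitions, by quantifier elimination. Eventually they have the same sign, which is the sign of $I^+$. Treat $I^-$ in the same way and apply Proposition \ref{prop:crit}.
\end{proof}

\section{Conclusion}\label{sec:concl}

For planar switched linear systems with rational matrices, the worst-case stability criterion can be evaluated exactly, and in polynomial time for a fixed number of subsystems. The constants in (B2) are enormous, so we make no claim that the general algorithm is practical. Polynomial time for an unbounded number of subsystems remains open. By Theorem \ref{thm:main}(3), it would settle the comparison problem of \cite{ESY}. We have not treated dimension three, nor the local stability of nonlinear systems whose linearization has a closed worst-case trajectory, as in Example \ref{ex:four}.

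\appendix

\section{Technical proofs from Section \ref{sec:prelim}}\label{app:A}

\begin{proof}[Proof of Proposition \ref{prop:crit}]
(1) If $\psi$ is admissible and $(\mu,0)$ is a convex combination of the points $(a_p,b_p)$ at some angle, then $\mu<0$. So (R) holds.

Conversely, assume (R). For each $\theta$, the compact convex hull of the points $(a_p,b_p)$ is strictly separated from $[0,\infty)\times\{0\}$. There is thus a form $c_1a+c_2b$ with $c_1\ge0$ that is negative on the hull, and after a perturbation $c_1>0$. The constant $-c_2/c_1$ satisfies the inequalities for admissibility near $\theta$. A partition of unity gives a smooth admissible function $\psi_0$. The functions
\[
M^\pm=\max\Bigl(0,\ \max_p\frac{\pm b_p}{\psi_0b_p-a_p}\Bigr)
\]
are Lipschitz, and
\begin{equation}\label{eq:M}
g^\pm=\pm\psi_0-1/M^\pm,
\end{equation}
where $1/0=\infty$. This proves the continuity statement. Identity \eqref{eq:M} holds with any admissible $\psi$ in place of $\psi_0$, so $I^\pm<\pm\int\psi$.

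(2) Assume (R) and $I^\pm<0$. For $\varepsilon>0$ put $\psi^\pm_\varepsilon=\psi_0\mp1/(M^\pm+\varepsilon)$. These functions are admissible, because
\[
a_p-\psi^\pm_\varepsilon b_p=-(\psi_0b_p-a_p)\Bigl(1-\frac{\pm b_p/(\psi_0b_p-a_p)}{M^\pm+\varepsilon}\Bigr)<0 .
\]
By monotone convergence, $\pm\int\psi_\varepsilon^\pm\to I^\pm$ as $\varepsilon\to0$. This includes the case $I^\pm=-\infty$, where the Lipschitz function $M^\pm$ has a zero and so $\int1/M^\pm=\infty$. For small $\varepsilon$ we thus have $\int\psi_\varepsilon^+<0<\int\psi_\varepsilon^-$. A suitable convex combination $\psi$ of the two is admissible and has integral zero. Then
\[
V=r\exp\Bigl(-\int_0^\theta\psi\Bigr)
\]
is well defined and comparable with $r$. It satisfies $\dot V=Vr^{\beta-1}(a_p-\psi b_p)\le-cV^\beta$ with $c>0$ independent of $p$. Hence the system is UAS.

Conversely, let the system be UAS. If (R) failed, some convex combination would have a nonzero solution of nondecreasing norm, which averaging excludes. Suppose that $I^+\ge0$, and let $n\ge1$. Since $g^+$ is continuous, we can divide the circle into finitely many closed arcs, each with an index $p$ such that $b_p>0$ and $a_p/b_p>g^+-1/(2\pi n)$ on it. Start at a unit vector and use these indices in turn. At the time $t_n$ when $n$ revolutions are complete, $|x(t_n)|\ge e^{-1}$. Since $|x|\le\kappa(1,0)$, the angular speed is bounded independently of $n$, so $t_n\to\infty$. This contradicts $\kappa(1,t_n)\to0$. The argument for $I^-$ is symmetric.
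\end{proof}

\section{Technical proofs from Section \ref{sec:hurwitz}}\label{app:B}

\begin{proof}[Proof of Theorem \ref{thm:rigid}(2)]
Compute the sectors and labels by Lemma \ref{lem:sectors}. If $I^+=-\infty$, or if some $D_j$ is not the square of a nonzero rational, then $I^+\ne0$ by part (1). Otherwise the forms $l_\pm$ in \eqref{eq:time} may be taken rational. Each $v_j$ may be taken with coordinates in $\QQ$ or in one real quadratic field. Formulas \eqref{eq:formula} and \eqref{eq:time} then express $I^+$ as a rational linear combination of logarithms of the positive numbers $Q_{p_j}(v)$ and $|l_\pm(v)|$, where $v\in\{v_{j-1},v_j\}$. After clearing denominators we must test whether
\[
Z=\prod_i\xi_i^{n_i}=1,
\]
where the $\xi_i>0$ have degree at most two and all data have polynomial size.

The field $E$ generated by the $\xi_i$ may have exponential degree, so we separate its quadratic subfields before applying (G). If $\xi_i$ is irrational with conjugate $\xi_i'$, write $\xi_i^4=(\xi_i\xi_i')^2(\xi_i/\xi_i')^2$. This gives
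\[
Z^4=Z_0\prod_KZ_K,\qquad Z_K=\prod_{\QQ(\xi_i)=K}(\xi_i/\xi_i')^{2n_i},
\]
where $K$ runs over distinct real quadratic fields and $Z_0$ is a product of powers of positive rationals. Each $Z_K$ is positive and has norm one over $\QQ$. The grouping requires no factorization, because $\QQ(\sqrt d)=\QQ(\sqrt{d'})$ exactly when $dd'$ is a square.

Suppose that $Z=1$. Taking the norm from $E$ to $\QQ$ gives $Z_0^{[E:\QQ]}=1$, so $Z_0=1$. For $K'\ne K$ we have $N_{KK'/K}(Z_{K'})=N_{K'/\QQ}(Z_{K'})=1$. Taking the norm from $E$ to $K$ therefore gives $Z_K^{[E:K]}=1$, so $Z_K=1$. Conversely, if $Z_0$ and all the $Z_K$ equal one, then $Z=1$ because $Z>0$. Each of these polynomially many equalities is tested by (G) in a field of degree at most two.
\end{proof}

\section{Technical proofs from Section \ref{sec:general}}\label{app:C}

\subsection{Proof of Proposition \ref{prop:marginal}}

We have $\lambda\le0$ if and only if the system with matrices $A_p-\varepsilon\,\Id$ is UAS for every $\varepsilon>0$. The shift replaces $(a_p,b_p)$ by $(a_p-\varepsilon,b_p)$. So all the shifted systems satisfy (R) exactly when (R$_0$) holds. Assume this, and let $I^\pm_\varepsilon$ be their integrals. If $I^+=-\infty$, then $I_\varepsilon^+=-\infty$. Otherwise $I^+_\varepsilon$ is finite by Proposition \ref{prop:crit}(1), and it increases strictly to $I^+$ as $\varepsilon\downarrow0$, by monotone convergence. Thus $I^+_\varepsilon<0$ for all $\varepsilon>0$ exactly when $I^+\le0$. The same holds for $I^-$, which proves the first statement.

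The conditions in the second statement are clearly necessary. For sufficiency we use a standard argument from the theory of extremal norms \cite{Bar}. Since $\lambda\le0$,
\[
\|x\|_\varepsilon=\sup_{\sigma,\,t\ge0}e^{-\varepsilon t}|\Phi_\sigma(t)x|
\]
is a norm with $\|\Phi_\sigma(t)x\|_\varepsilon\le e^{\varepsilon t}\|x\|_\varepsilon$. Rescale these norms to have maximum one on the unit circle. Along a sequence $\varepsilon\to0$ they converge to a nonzero seminorm that does not increase along solutions. If it is a norm, the system is uniformly stable.

Otherwise its kernel is a common invariant line, and in a suitable basis
\[
A_p=\begin{pmatrix}\mu_p&c_p\\0&\nu_p\end{pmatrix},\qquad\mu_p,\nu_p\le0 .
\]
If $\mu_p+\nu_p=0$, then $A_p$ is nilpotent and hence zero. So there is $C>0$ with $|c_p|+C(\mu_p+\nu_p)\le0$ for all $p$. Along solutions $|x_2|$ does not increase. Where $|x_1|\ge C|x_2|$, the right derivative of $|x_1|+C|x_2|$ is at most
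\[
\mu_p|x_1|+(|c_p|+C\nu_p)|x_2|\le0 .
\]
Hence the norm $\max(|x_1|,C|x_2|)+C|x_2|$ does not increase along solutions. \qed

\subsection{Proof of Lemma \ref{lem:sign}}

Implied constants depend only on $n$. Partial fractions give
\[
\Lambda=\gamma_0+\sum_{i=1}^N\gamma_i\log\alpha_i,\qquad N=O(k).
\]
There is one logarithm for each pair of an index $j$ and a pole $z$ of $\varphi_j$. Its coefficient is the residue at $z$, and its argument is $(s_j'-z)/(s_j-z)$. The logarithm is the principal one, because a segment that misses $z$ subtends an angle less than $\pi$ at $z$. The number $\gamma_0$ collects the rational parts of the antiderivatives. We add zero terms if needed to make $N\ge2$.

The endpoints and poles generate a field of degree $d\le(n^2\,n!)^k=2^{O(k)}$. Each $\alpha_i$ and $\gamma_i$ with $i\ge1$, and each of the $k$ summands of $\gamma_0$, is obtained by boundedly many field operations from numbers of bounded degree and logarithmic Weil height $O(L)$. It therefore has bounded degree and logarithmic Weil height $O(L)$. The logarithmic Weil height of $\gamma_0$ is $O(kL)$. In (B2) we may thus take $\log H=O(L)$ and $\log B=2^{O(k)}L$. We obtain a computable integer $M=2^{O(k^2)}L^{O(k)}$ such that
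\[
\Lambda=0\quad\text{or}\quad|\Lambda|>2^{-M}.
\]
Algebraic numbers of bounded degree and size $O(L)$, and their logarithms, can be approximated in time polynomial in $L$ and the number of digits required \cite{BPR,Bre}. We can therefore evaluate $\Lambda$ with error less than $2^{-M-2}$ in time polynomial in $k$, $L$ and $M$. This determines its sign. \qed

\subsection{The construction for Theorem \ref{thm:main}(3)}\label{app:hard}

Throughout, $A_p$, $Q_p$ and $\Delta_{pq}$ refer to Example \ref{ex:four}.

\medskip\noindent\emph{Step 1: triangular subsystems.}
Put $\rho=2x_1+x_2$ and $s=4x_2/(3\rho)$. Off the line $\rho=0$, the coordinate $s$ increases with the polar angle. It runs from $0$ to $4/3$ in the first quadrant. For an affine function $\omega$, the equations
\[
\dot\rho=-\rho,\qquad\dot s=\omega(s)
\]
are linear in $(\rho,\rho s)$. They define a matrix $C[\omega]$ with eigenvalues $-1$ and $\omega'-1$, which is rational if $\omega$ is. One checks that
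\[
A_1=C[4-3s],\qquad A_2/8=C[3-\tfrac32s].
\]
The line $\rho=0$ is invariant under every $C[\omega]$. Elsewhere, $C[\omega]$ turns counterclockwise exactly when $\omega(s)>0$, and then $d\log|\rho|/ds=-1/\omega(s)$. Among such matrices, the ratio $a/b$ is therefore largest for the largest value of $\omega(s)$.

\medskip\noindent\emph{Step 2: a system for each step function.}
Let $\chi_z$ be the indicator function of $[1,z)$, and put $u_0=\frac13(\chi_2+\chi_4)$. Let $u$ be a nonincreasing step function on $[1,4)$, with rational values and breakpoints, such that
\begin{equation}\label{eq:u}
\int_1^4u(y)\,dy=\frac43,\qquad\sup|u-u_0|\le\eta .
\end{equation}
Here $\eta\in(0,1/12)$ is a sufficiently small rational constant, which will not depend on $u$.

The function $S(y)=\int_y^4u$ is decreasing, convex and piecewise affine, and it maps $[1,4]$ onto $[0,4/3]$. Its inverse is also decreasing and convex. So $S^{-1}=\max_j\omega_j$ on $[0,4/3]$, where $\omega_1,\dots,\omega_N$ are the affine pieces of $S^{-1}$ in order of increasing $s$. By convexity, $\omega_1$ is the largest of them for $s\le0$, and $\omega_N$ is the largest for $s\ge4/3$. Consider the system with the rational Hurwitz matrices
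\[
C_j=C[\omega_j],\qquad C_j'=JC_jJ^{-1},\qquad1\le j\le N .
\]
It is invariant under conjugation by $J$. For $u=u_0$ it is Example \ref{ex:four}, up to positive factors.

If $u=u_j$ on the step $[y,y')$, then $\omega_j(s)=y-(s-S(y))/u_j$. By \eqref{eq:u}, $u$ jumps at $2$, and each $C_j$ is within $O(\eta)$ of $A_1$ or of $A_2/8$, with an absolute constant. In particular $C_1$ is near $A_1$ and $C_N$ is near $A_2/8$. Since $\omega_1(0)=4$ and $\omega_N(4/3)=1$, we also have the exact equalities
\begin{equation}\label{eq:ends}
C_1\begin{pmatrix}1\\0\end{pmatrix}=A_1\begin{pmatrix}1\\0\end{pmatrix},\qquad
C_N\begin{pmatrix}0\\1\end{pmatrix}=\frac18A_2\begin{pmatrix}0\\1\end{pmatrix}.
\end{equation}

Fix an admissible function $\psi$ for Example \ref{ex:four}. That example has $I^+=0$, so $\int\psi>0$ by Proposition \ref{prop:crit}(1). For small $\eta$, the function $\psi$ is admissible for the new system as well. The new system therefore satisfies (R) and has $I^-<-\int\psi<0$.

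\medskip\noindent\emph{Step 3: the value of $I^+$.}
We claim that in the open second quadrant, whenever some $C_j$ turns counterclockwise, some $C_i'$ does so with a larger ratio $a/b$. No $C_j$ turns on the line $\rho=0$, so there are two cases.

If $\rho>0$, then $0<-x_1<x_2/2$ and $s>4/3$. By Step 1 it suffices to consider $C_N$. By \eqref{eq:ends}, the form $\det(C_1'x\,|\,C_Nx)$ takes the value $\frac18\Delta_{32}(0,1)=0$ at $(0,1)$. It thus equals $-x_1l(x)$, where the linear form $l$ is within $O(\eta)$ of $\frac18(36x_1+318x_2)$. The latter form and $Q_3$ are positive on the unit vectors with $0\le-x_1\le x_2/2$. For small $\eta$, the matrix $C_1'$ therefore turns counterclockwise there and has a larger ratio than $C_N$.

If $\rho<0$, then $s<0$, and it suffices to consider $C_1$. By \eqref{eq:ends}, the form $\det(C_N'x\,|\,C_1x)$ takes the value $\frac18\Delta_{41}(1,0)=0$ at $(1,0)$. It thus equals $x_2l(x)$, where $l$ is within $O(\eta)$ of $\frac18(36x_2-318x_1)$. The latter form and $Q_4$ are positive on the unit vectors of the closed second quadrant. For small $\eta$, the matrix $C_N'$ therefore has the required property.

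This proves the claim, and we now fix $\eta$. By symmetry, $g^+$ is attained in the open first quadrant by the $C_j$. The worst-case trajectory crosses this quadrant in time
\[
T=\int_0^{4/3}\frac{ds}{S^{-1}(s)}=\int_1^4\frac{u(y)}y\,dy .
\]
As $\dot\rho=-\rho$, it carries $(1,0)$ to $(0,2e^{-T})$. Hence
\begin{equation}\label{eq:Iu}
I^+=4\Bigl(\log2-\int_1^4\frac{u(y)}y\,dy\Bigr).
\end{equation}

\medskip\noindent\emph{Step 4: encoding the input.}
Let $\Lambda=\sum n_i\log c_i$. Invert the $c_i$ that have negative exponents, and extract powers of two. In polynomial time this gives
\[
\Lambda=n_0\log2+\sum_{i=1}^k|n_i|\log z_i,\qquad n_0\in\ZZ,\quad z_i\in\QQ\cap[1,2).
\]
Put $\nu=n_0+\sum_{i=1}^k|n_i|(z_i-1)$ and
\[
h=n_0\chi_2+\sum_{i=1}^k|n_i|\chi_{z_i}-\nu(\chi_4-2\chi_2).
\]
We have $\int\chi_z\,dy=z-1$ and $\int\chi_z\,dy/y=\log z$. Therefore $\int h\,dy=0$ and $\int h\,dy/y=\Lambda$.

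Set $\varepsilon=\eta/(1+\sup|h|)$ and $u=u_0+\varepsilon h$. Then \eqref{eq:u} holds. The jumps of $u$ at the $z_i$ are downward, and so is the jump at $2$ because $\eta<1/12$. Thus $u$ is nonincreasing. It has at most $k+2$ steps, and the matrices of Step 2 can be computed in polynomial time. Since $\int u_0\,dy/y=\log2$, formula \eqref{eq:Iu} gives $I^+=-4\varepsilon\Lambda$. \qed

\end{document}
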